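# Adaptive Neighborhood Screening for Graphons: The Query Complexity of Edge-Wise Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries of an adjacency matrix must be read to obtain a confidence interval for one edge probability in a graphon model. Under the blockwise Lipschitz and two-hop identifiability conditions of Aalipur and Kilby, an interval of half-width $\varepsilon$ in a network with $n\ge C\varepsilon^{-2}$ vertices has adaptive query complexity of order

$$
\frac{\varepsilon^{-3}}{\sqrt{\log\min\{n\varepsilon^2,\,1/\varepsilon\}}}.
$$

For designs fixed in advance, the order is $\varepsilon^{-4}$. In particular, the accuracy $n^{-1/3}$ established for leave-one-out smoothing costs order $n/\sqrt{\log n}$ entries, fewer than a single row. The logarithmic saving is unavailable to methods that first locate neighborhoods of radius $\varepsilon$ and then average fresh edges between them. The optimal procedure instead selects vertices using the same edges that carry the signal. The matching lower bound holds for all adaptive strategies and rests on a leave-one-out analysis of the posterior distribution.

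## 1 Introduction

In a graphon model, every vertex $k$ carries a hidden position $\xi_k$, and vertices $k,l$ are joined with probability $P_{kl}=f(\xi_k,\xi_l)$. Methods for learning these probabilities usually start from an adjacency matrix $A$ that has already been collected. When only one probability $P_{ij}$ is of interest, it is natural to ask how much of $A$ is needed.

For example, an entry of $A$ may record whether two firms traded in a given year, a fact that must be established from their records. Each lookup has a cost, and repeating a lookup gives nothing new. To learn the trading propensity of one pair, the investigator must pay both to find comparable firms and to observe their trades.

Estimation of the whole matrix $P$ is studied by Gao, Lu and Zhou (2015) and, through two-hop neighborhoods, by Zhang, Levina and Zhu (2017). Entrywise results for nonparametric latent position models include Feng (2023), Sadhukhan, Paul and Dwivedi (2024), and Tang and Cape (2025). In these works the statistician does not choose the observed entries.

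Our starting point is Aalipur and Kilby (2026), abbreviated AK. They select neighbors of $i$ without using vertex $j$ and then average the edges from those neighbors to $j$. This gives edge-wise confidence intervals and an error bound of order $n^{-1/3}$, but it reads nearly the whole matrix for a single target. Their Section 7.1 mentions landmark methods as a possible economy and does not pursue them.

Adaptive queries have been studied for community recovery (Yun and Proutière, 2014; Basu et al., 2026) and for global parameters such as the maximum cut (He, 2026). The closest work is that of Giraud, Issartel, Lehéricy and Lerasle (2019). They seek within-community pairs in a two-block model with signal strength $s$, and show that the optimal regret after $T$ queries has order $\min\{T,\sqrt T/s\}$. This reflects $\sqrt T$ vertices screened at $1/s$ queries each. We know of no earlier determination of the query complexity of one edge probability in a nonparametric class.

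The same accounting suggests an answer to our question. Finding one vertex within distance $\varepsilon$ of a target costs about $\varepsilon^{-2}$ queries. With $h$ neighbors of each target, the average of the $h^2$ edges between them has standard error of order $1/h$. Taking $h=1/\varepsilon$ gives a cost of $\varepsilon^{-3}$.

This answer is not optimal. Locating a vertex is much more expensive than reading its $h$ edges to the other neighborhood. One can therefore read those edges for many roughly located vertices, and finish locating mainly those whose edge count is about $\tau$ standard deviations too large. Each such vertex carries about $\tau^2$ times the usual information. The supply of vertices and queries permits $\tau^2$ to be as large as a constant times

$$
\Lambda(n,\varepsilon):=\log\bigl(e+\min\{n\varepsilon^2,1/\varepsilon\}\bigr).
$$

We make three contributions.

1. **An outcome-dependent procedure.** We construct a finite-sample interval of half-width $\varepsilon$ from $O(\varepsilon^{-3}\Lambda^{-1/2})$ queries. Its coverage holds conditionally on the positions of the targets.
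2. **A matching lower bound.** No adaptive procedure improves this order, even for marginal coverage and for graphons that increase in each argument.
3. **The cost of two restrictions.** Fixed designs need order $\varepsilon^{-4}$ queries. Averages over neighborhoods whose radius and standard error are both $O(\varepsilon)$ need order $\varepsilon^{-3}$.

**Table 1.** Orders of the number of entries read. The first row runs the AK smoother on a subgraph just large enough for their risk bound.

| Procedure | Accuracy $\varepsilon$ | Accuracy $n^{-1/3}$ |
|---|---|---|
| AK leave-one-out smoother | $\varepsilon^{-6}$ | $n^2$ |
| Best fixed design | $\varepsilon^{-4}$ | $n^{4/3}$ |
| Locate adaptively, then average | $\varepsilon^{-3}$ | $n$ |
| Best adaptive procedure | $\varepsilon^{-3}\Lambda^{-1/2}$ | $n/\sqrt{\log n}$ |

Several ingredients are borrowed. Screening is a form of successive elimination (Even-Dar, Mannor and Mansour, 2006), applied to the two-hop distance of Zhang et al. (2017). Measuring an expensive covariate on units with extreme responses is known as selective genotyping or outcome-dependent sampling (Lander and Botstein, 1989; Zhou et al., 2002). We also use inverse sampling (Haldane, 1945). The lower bound uses an Assouad-type family, together with the overlap and cavity ideas of spin glass theory (Talagrand, 2011).

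## 2 Model and inferential procedure

### 2.1 Graphon model and assumptions

Let $f:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Given these positions, the entries $A_{kl}=A_{lk}$, $k<l$, are independent Bernoulli variables with means $P_{kl}=f(\xi_k,\xi_l)$. The target pair $i\ne j$ is deterministic. Fix $b\in(0,1]$, $L\ge1$ and $\kappa\in(0,1/20]$.

**Assumption 2.1 (Blockwise regularity).** The unit interval is divided into intervals of length at least $b$, called blocks, each labelled smooth or flat. Their endpoints are ignored. Put

$$
\rho(u,u')=\begin{cases}|u-u'|,&u,u'\text{ in the same smooth block},\\ 0,&u,u'\text{ in the same flat block},\\ 1,&u,u'\text{ in different blocks}.\end{cases}
$$

Then $|f(u,v)-f(u',v)|\le L\rho(u,u')$ for all $u,u',v$.

**Assumption 2.2 (Two-hop identifiability and separation).** For all $u,u'$,

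$$
D_2(u,u'):=\operatorname*{ess\,sup}_{v}\left|\int_0^1\{f(u,y)-f(u',y)\}f(y,v)\,dy\right|\ge\kappa\rho(u,u').
$$

Let $\mathcal G$ be the class of graphons satisfying both assumptions. The constants are known to the statistician, but the blocks are not. Every graphon satisfying Assumptions 2.1 and 2.3 of AK lies in such a class. In their notation, take $L=\max_m\{1,L_m\}$ and $\kappa=\min_m\{1/20,\eta_2,\kappa_mc_m\}$. We do not require $f$ to stay away from zero and one.

### 2.2 Query model

A *$Q$-query procedure* reads at most $Q$ entries of $A$ and returns a number $\widehat P_{ij}$. Each choice of entry may depend on earlier answers and on independent randomness. Fix $\alpha\in(0,1/4]$. Let $Q_{\rm ad}(n,\varepsilon)$ be the least $Q$ for which some procedure satisfies

$$
\inf_{f\in\mathcal G}\mathbb P_f\bigl(P_{ij}\in[\widehat P_{ij}-\varepsilon,\widehat P_{ij}+\varepsilon]\bigr)\ge1-\alpha .\tag{2.1}
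$$

Define $Q_{\rm fix}(n,\varepsilon)$ in the same way for procedures that choose all entries before seeing any answer.

### 2.3 Sequential screening for edge-wise inference

Choose a resolution $w=2^{-R}$ with $R$ a positive integer and $nw^2>1$, and put

$$
\tau^2=\tfrac1{20}\log\min\{nw^2,1/w\},\qquad h=\Bigl\lceil\frac1{\tau w}\Bigr\rceil,\qquad \lambda=\frac{\tau}{\sqrt h},\qquad r_0=\lceil 2R/3\rceil .
$$

The constants $J$ and $B$ below are fixed in Proposition 3.1. Among the non-target vertices, set aside $J$ *anchors* and $4^R$ *landmarks* $\ell_1,\ell_2,\dots$. The remaining vertices are *candidates*. Read all entries between the landmarks and the anchors or targets.

**Screening.** For a target $x\in\{i,j\}$, a candidate $k$ and a level $r\in\{0,\dots,R\}$, define

$$
d_r(x,k)=\max_{a\text{ anchor}}\Bigl|4^{-r}\sum_{m\le4^r}(A_{x\ell_m}-A_{k\ell_m})A_{\ell_ma}\Bigr|,\qquad \Delta_r=2^{5(R-r)/4}w .
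$$

To *screen $k$ against $x$*, test $d_r(x,k)\le B\Delta_r$ for $r=0,1,\dots,R$ in turn, reading entries only when needed. Discard $k$ at the first failure. A candidate that is never discarded is a *survivor*.

**The estimator.** Each of the first three steps uses new candidates.

1. *Form a leave-one-out pilot.* Screen candidates against $i$ until there is a set $\mathcal N$ of $h$ survivors. Compute $\tilde P=h^{-1}\sum_{k\in\mathcal N}A_{kj}$, and put
$$
z=\lceil h\tilde P+2\tau\sqrt h\,\rceil,\qquad \phi(y)=\min\{1,e^{\lambda(y-z)}\},\qquad H(p)=\sum_{y=0}^h\binom hy p^y(1-p)^{h-y}\phi(y).
$$
2. *Run a control search.* Screen candidates against $j$ until $h$ survive. Let $W_0$ be the number of candidates examined.
3. *Run an outcome-dependent search.* Repeat Step 2 with one additional test. When a candidate $l$ passes level $r_0$, read $Z_l=\sum_{k\in\mathcal N}A_{kl}$. Continue screening $l$ with probability $\phi(Z_l)$, and otherwise discard it. Let $W_1$ be the number of candidates examined until $h$ survive.
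4. *Compare the searches.* Let $\mathcal I=[\tilde P-\tau/\sqrt h,\tilde P+\tau/\sqrt h]\cap[0,1]$, and return
$$
\widehat P_{ij}=\operatorname*{argmin}_{p\in\mathcal I}\bigl|\log H(p)-\log(W_0/W_1)\bigr| .
$$

If the candidates or the query budget run out, return $0$.

### 2.4 Notation and conventions

Positive constants $C,c$ depend only on $(b,L,\kappa,\alpha)$ and may vary between occurrences. In the lower bounds they are absolute. The symbol $\asymp$ denotes equality up to such constants.

Let $\mathcal B$ be the sigma-field generated by the positions of the targets, anchors and landmarks, and by all edges among these vertices. Given $\mathcal B$, let $\pi_r^x(u)$ be the probability that a candidate at position $u$ passes levels $0,\dots,r$ against $x$. Its overall survival probability is $\pi^x=\int_0^1\pi_R^x(u)\,du$.

## 3 Localization, retention, and coverage

The results of this section are proved in Appendix A.

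### 3.1 Neighborhood localization and screening cost

**Proposition 3.1 (Screening).** The constants $J,B$ can be chosen so that the following holds for every $f\in\mathcal G$ and $w\le b$. There is an event $\mathcal E_0\in\mathcal B$ with $\mathbb P(\mathcal E_0\mid\xi_i,\xi_j)\ge1-\alpha/4$ on which, for $x\in\{i,j\}$ and $0\le r\le R$:

1. $\pi^x\ge w/2$.
2. $\displaystyle\int_0^1\pi_r^x(u)\,e^{\rho(u,\xi_x)/\Delta_r}\,du\le C\pi^x\Delta_r/w$.
3. Given $\mathcal B$, the expected cost of levels $0,\dots,r$ for one candidate is at most $C\pi^xw^{-2}2^{-3(R-r)/4}$.

Taking $r=R$ shows that a survivor has expected distance $O(w)$ from its target. Each survivor costs $O(w^{-2})$ queries in expectation, including those spent on discarded candidates.

### 3.2 The retention probability

The retention probability in Step 3 is sensitive to $P_{ij}$. Its sensitivity to localization error is of the same order, so inverting $H$ does not inflate the bias.

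**Lemma 3.2 (Retention).** Suppose $\tau\ge2$ and $h\ge\tau^2$, and regard $\tilde P$ as fixed.

1. If $Z$ is a sum of independent Bernoulli variables with means $p_1,\dots,p_h$, then for every $p\in[0,1]$,
$$
|\log\mathbb E\phi(Z)-\log H(p)|\le2\lambda\sum_k|p_k-p| .
$$
2. On $\mathcal I$, we have $H\ge e^{-5\tau^2}$ and $(\log H)'\ge\tau\sqrt h/4$.

### 3.3 Finite-sample coverage

The ratio $W_0/W_1$ has relative error of order $h^{-1/2}$. By Lemma 3.2, this becomes an error of order $1/(\tau h)$ in $\widehat P_{ij}$.

**Theorem 3.3 (Coverage and cost).** There is a constant $C_1$ with the following property. If $\min\{nw^2,1/w\}\ge C_1$, then the procedure with a budget of $C_1w^{-3}/\tau$ queries satisfies, for every $f\in\mathcal G$,

$$
\mathbb P_f\bigl(|\widehat P_{ij}-P_{ij}|\le C_1w\bigm|\xi_i,\xi_j\bigr)\ge1-\alpha\quad\text{almost surely}.
$$

## 4 Lower bounds and query complexity

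### 4.1 An information bound for adaptive probes

The lower bound reduces to the following experiment. Let $U,V$ be disjoint sets with $|U|+|V|\le N$. Their elements carry independent signs $s_k\in\{-1,1\}$. One sign in each set is deterministic, and the others are uniform. Let $\theta\in\{0,1\}$ be unknown.

A strategy makes $q$ adaptive probes. Given the signs and the past, each probe returns a $\{-1,1\}$-valued response with the following mean:

- A *vertex probe* at $k\in U\cup V$ has mean $ws_k$. It may be repeated.
- A *pair probe* at $(k,l)\in U\times V$ has mean $\theta ws_ks_l$. Each pair may be probed only once.

Write $\mathrm{KL}$ for the Kullback–Leibler divergence of the law of the transcript under $\theta=1$ from its law under $\theta=0$.

**Proposition 4.1 (Information bound).** Put $K=1+w^2q$. If $w$ is below an absolute constant, $w^{-1/2}\le K\le w^{-1}$, and $N\le w^{-2}$, then every strategy satisfies

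$$
\mathrm{KL}\le Cw^2\bigl\{N+K^2\log(e+N/K)\bigr\}.
$$

Up to constants, $K$ is the number of signs that the budget can determine. The logarithm is the gain from choosing which $K$ of the $N$ signs to determine. The proof is in Appendix B.

### 4.2 The adaptive query complexity

The remaining results are proved in Appendix C.

**Theorem 4.2 (Sharp query complexity).** There are constants $c,C$ such that, for $\varepsilon\le c$ and $n\ge C\varepsilon^{-2}$,

$$
Q_{\rm ad}(n,\varepsilon)\asymp\frac{\varepsilon^{-3}}{\sqrt{\Lambda(n,\varepsilon)}} .
$$

If $\varepsilon\le c$ and $n\le c\varepsilon^{-2}$, no procedure satisfies (2.1). Both lower bounds already hold for graphons that have one smooth block, take values in $[0.2,0.8]$, increase in each argument, and satisfy all the assumptions of AK with absolute constants.

Substitution gives three consequences.

**Corollary 4.3.** For large $n$ and $Q$:

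1. Half-width $n^{-1/3}$ has query complexity of order $n/\sqrt{\log n}$.
2. Half-width $Cn^{-1/2}$, with $C$ a large constant, has query complexity of order $n^{3/2}$.
3. If $Q\le n$, the smallest half-width attainable with $Q$ queries has order $Q^{-1/3}(\log Q)^{-1/6}$.

### 4.3 Fixed designs and neighborhood averages

**Theorem 4.4 (Fixed designs).** For $\varepsilon\le c$ and $n\ge C\varepsilon^{-2}$, we have $Q_{\rm fix}(n,\varepsilon)\asymp\varepsilon^{-4}$.

The next result concerns $f_0(u,v)=0.2+0.3(u+v)$, the linear graphon in the simulations of AK.

**Proposition 4.5 (Cost of a neighborhood).** Let $f=f_0$ and $\varepsilon\le1/80$. Suppose a $Q$-query procedure returns a set $\mathcal N\subset\{1,\dots,n\}\setminus\{i\}$ of a given size $h$ such that

$$
\mathbb P\Bigl(\frac1h\sum_{k\in\mathcal N}|\xi_k-\xi_i|\le\varepsilon\Bigr)\ge\frac34 .
$$

Then $Q\ge ch\varepsilon^{-2}$.

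**Remark 4.6 (The price of separating selection from averaging).** Under $f_0$, an average of fresh edges between disjoint neighborhoods of sizes $h_i,h_j$ has conditional standard deviation of order $(h_ih_j)^{-1/2}$. Suppose that this standard deviation and the mean radii are $O(\varepsilon)$. Then $\max\{h_i,h_j\}\ge c/\varepsilon$, so $Q\ge c\varepsilon^{-3}$. For a one-sided average, $h_j=1$ and $Q\ge c\varepsilon^{-4}$.

By Proposition 3.1, averaging between two sets of $1/w$ survivors with $w\asymp\varepsilon$ attains the order $\varepsilon^{-3}$. Smoothers that control their bias through the neighborhood radius, as in AK, therefore lose at least a factor of order $\sqrt\Lambda$, and the best of them lose no more.

## 5 Discussion and extensions

Keeping selection apart from the averaged edges gives an estimator with a simple conditional law. When entries are costly, this separation has a price. Step 3 avoids it because the selection bias is a known function of $P_{ij}$, up to localization error, and can itself serve as the measurement.

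### 5.1 Computational cost

Each query updates at most $J$ running sums. Step 4 inverts one increasing function, which takes $O(h)$ arithmetic operations to evaluate. Bisection to accuracy $w$ therefore leaves the total operation count of the same order as the query budget.

### 5.2 Limitations

Like the finite-sample interval of AK for $P_{ij}$, and unlike their Gaussian interval, our interval requires bounds on the constants of the class. The constants in the proofs are large and have not been optimized. The logarithmic gain is a statement about rates, and we report no simulations. At practical sizes, the two-sided average of Remark 4.6 is likely to be preferable.

### 5.3 Future work

We have not determined the complexity for smoother graphons, sparse networks, or a bounded number of rounds of adaptivity. With several target pairs, located vertices can be shared, and the optimal joint design is also open.

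## Appendix A. Proofs for screening and coverage

### A.1 Proof of Proposition 3.1

Condition on $\xi_i,\xi_j$. Define vectors indexed by the anchors $a$:

$$
F(u)_a=\int_0^1f(u,y)f(y,\xi_a)\,dy,\qquad F_r(u)_a=4^{-r}\sum_{m\le4^r}f(u,\xi_{\ell_m})A_{\ell_ma},\qquad \widehat F_r(k)_a=4^{-r}\sum_{m\le4^r}A_{k\ell_m}A_{\ell_ma}.
$$

Then $d_r(x,k)=\|\widehat F_r(x)-\widehat F_r(k)\|_\infty$. Note that $2^r\Delta_r=2^{(R-r)/4}\ge1$.

**Anchors.** Put $\delta=\min\{b,\kappa/(2L^2)\}$, and cut each block into pieces with lengths in $[\delta/2,\delta]$. For a large constant $J$, every piece contains an anchor with probability at least $1-\alpha/8$. Replacing $v$ by an anchor in the same piece changes the integral defining $D_2(u,u')$ by at most $L^2\delta\rho(u,u')$. On this event,

$$
\tfrac\kappa2\rho(u,u')\le\|F(u)-F(u')\|_\infty\le L\rho(u,u').\tag{A.1}
$$

**Landmarks.** Given the anchor positions, $G(u)=F_r(u)_a-F(u)_a$ is an average of $4^r$ independent centered variables. Variance bounds give $\mathbb E|G(u)|\le2^{-r}$ and, within a block $I$,

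$$
\mathbb E|G(u)-G(u')|\le L2^{-r}|u-u'| .
$$

The function $G$ is Lipschitz on $I$, so Fatou's lemma gives $\mathbb E\int_I|G'|\le L2^{-r}|I|$. Since $\sup_I|G|\le|I|^{-1}\int_I|G|+\int_I|G'|$, we obtain $\mathbb E\sup|G|\le(b^{-1}+L)2^{-r}$. Also, $\mathbb E|\widehat F_r(x)_a-F(\xi_x)_a|\le2^{-r}$ for $x\in\{i,j\}$.

By Markov's inequality, the bounds

$$
\sup_u\|F_r(u)-F(u)\|_\infty\le\frac{B\Delta_r}4,\qquad \|\widehat F_r(x)-F(\xi_x)\|_\infty\le\frac{B\Delta_r}4\tag{A.2}
$$

hold for all $r$ and both targets, except with probability $(CJ/B)\sum_r2^{-(R-r)/4}$. This is at most $\alpha/8$ for large $B$. Let $\mathcal E_0$ be the event that (A.1) and (A.2) hold.

**One candidate.** Work on $\mathcal E_0$, and condition on $\mathcal B$ and $\xi_k=u$. Write $\rho=\rho(u,\xi_x)$ and $e_r=\|\widehat F_r(k)-F_r(u)\|_\infty$. By (A.2) and Hoeffding's inequality,

$$
\bigl|d_r(x,k)-\|F(\xi_x)-F(u)\|_\infty\bigr|\le\tfrac12B\Delta_r+e_r,\qquad \mathbb P(e_r\ge y)\le2J\exp(-2\cdot4^ry^2).
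$$

Take $B\ge4L$. If $\rho\le w$, failure at level $r$ requires $e_r\ge B\Delta_r/4$. The total failure probability is then at most $2J\sum_{m\ge0}\exp(-B^22^{m/2}/8)$, which is at most $1/2$ for large $B$. If $\rho\ge6B\Delta_r/\kappa$, passing level $r$ requires $e_r\ge\kappa\rho/4$. Using $4^r\ge\Delta_r^{-2}$, we conclude that

$$
\pi_R^x(u)\ge\tfrac12\quad\text{if }\rho\le w,\qquad \pi_r^x(u)\le Ce^{-c\rho^2/\Delta_r^2}\quad\text{for all }u.\tag{A.3}
$$

**Integration.** Let $\nu(y)$ be the measure of $\{u:\rho(u,\xi_x)\le y\}$. If $\xi_x$ is in a smooth block, then $\nu(w)\ge w$ and $\nu(y)\le2y$. If it is in a flat block, then $\nu(w)\ge b\ge w$. In both cases, $\nu(y)\le(2/b)(y/w)\nu(w)$ for $y\ge w$.

By (A.3), $\pi^x\ge\nu(w)/2\ge w/2$, which is part 1. The integral in part 2 is at most

$$
C\sum_{m\ge1}\nu(m\Delta_r)\,e^{m-c(m-1)^2}\le C\frac{\Delta_r}{w}\nu(w)\le C\frac{\Delta_r}w\pi^x .
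$$

Finally, level $0$ costs $1\le2\pi^x/w$ query. Level $m+1$ costs at most $4^{m+1}$ queries and is reached with probability $\int\pi_m^x$. Since

$$
4^m\Delta_m/w=w^{-2}2^{-3(R-m)/4},\tag{A.4}
$$

part 3 follows from part 2 by summing over $m<r$. ∎

### A.2 Proof of Lemma 3.2

For integer $y$, the ratio $\phi(y+1)/\phi(y)$ equals $e^\lambda$ if $y<z$ and equals $1$ otherwise. Also, $\lambda\le1$. If $Z_{-k}$ omits the $k$th summand of $Z$, then

$$
0\le\frac{\partial}{\partial p_k}\mathbb E\phi(Z)=\mathbb E\{\phi(Z_{-k}+1)-\phi(Z_{-k})\}\le(e^\lambda-1)\mathbb E\phi(Z_{-k})\le2\lambda\,\mathbb E\phi(Z).
$$

Integrating the logarithmic derivatives proves part 1.

Let $p\in\mathcal I$, and put $y=(z-hp)/\sqrt h$, so that $\tau\le y\le4\tau$. Let $Z\sim\operatorname{Bin}(h,p)$ and $Z'\sim\operatorname{Bin}(h-1,p)$. We have $\log\phi(Z)=-\lambda(z-Z)_+$ and $\mathbb E(z-Z)_+\le(y+\frac12)\sqrt h$. Jensen's inequality gives

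$$
H(p)\ge e^{-\tau(y+1/2)}\ge e^{-5\tau^2}.
$$

By Hoeffding's inequality,

$$
\mathbb P(Z'\ge z)\le\mathbb P(Z\ge z)\le e^{-2y^2}\le e^{-\tau^2+\tau/2}H(p)\le e^{-3}H(p).
$$

Moreover, $\mathbb E\phi(Z')\ge e^{-\lambda}H(p)$. Therefore

$$
H'(p)=h(e^\lambda-1)\{\mathbb E\phi(Z')-\mathbb P(Z'\ge z)\}\ge h\lambda(e^{-1}-e^{-3})H(p)\ge\tfrac14\tau\sqrt h\,H(p).\qquad∎
$$

### A.3 Proof of Theorem 3.3

All probabilities are conditional on $\xi_i,\xi_j$. Extend the graph to infinitely many candidates and first run the procedure without a budget. Put $\beta=2L\tau\sqrt h$. When $\min\{nw^2,1/w\}$ is large, $\tau$ and $h$ are large, and

$$
\tau^2\le h\le\frac2{\tau w}\le\frac1w,\qquad e^{-5\tau^2}\ge w^{1/4},\qquad \beta\le w^{-7/12}\le\frac1{\Delta_r}\quad(r\ge r_0).\tag{A.5}
$$

In particular, $\beta w\le1$.

**The pilot.** Given $\mathcal B$, the survivors in Step 1 have independent positions with density $\pi_R^i/\pi^i$. Put $\bar\rho=h^{-1}\sum_{k\in\mathcal N}\rho(\xi_k,\xi_i)$. On $\mathcal E_0$, Proposition 3.1 gives $\mathbb E(\bar\rho\mid\mathcal B)\le Cw$.

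The edges $A_{kj}$, $k\in\mathcal N$, played no part in the selection. By Hoeffding's inequality, $|\tilde P-P_{ij}|\le L\bar\rho+\tau/(2\sqrt h)$ except with probability $2e^{-\tau^2/2}$. Since $\tau/\sqrt h\ge\sqrt w$, the event

$$
\mathcal E_1=\mathcal E_0\cap\{\bar\rho\le Cw\}\cap\{P_{ij}\in\mathcal I\}
$$

has probability at least $1-\alpha/2$, for a suitable $C$.

Now condition on $\mathcal B$, the positions of the candidates examined in Step 1, and all entries read so far. Suppose that $\mathcal E_1$ holds. Within each of Steps 2 and 3, the trials of successive candidates are independent and identically distributed.

**Bias.** Write $H_*=H(P_{ij})$ and $g(v)=\mathbb E\{\phi(Z_l)\mid\xi_l=v\}$. Assumption 2.1, symmetry of $f$, and Lemma 3.2 give

$$
|\log g(v)-\log H_*|\le\beta\{\bar\rho+\rho(v,\xi_j)\}.\tag{A.6}
$$

Given $\xi_l$, the edges from $l$ to $\mathcal N$ are independent of its edges to the landmarks. The survival probability in Step 3 is therefore $\pi'=\int\pi_R^j(v)g(v)\,dv$.

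Let $X=\rho(v,\xi_j)$, where $v$ has density $\pi^j_R/\pi^j$. By Jensen's inequality and Proposition 3.1,

$$
\mathbb Ee^{\beta X}\le(\mathbb Ee^{X/w})^{\beta w}\le C^{\beta w},\qquad \mathbb Ee^{-\beta X}\ge(\mathbb Ee^{\beta X})^{-1}\ge C^{-\beta w}.
$$

Together with (A.6), this gives

$$
|\log(\pi'/\pi^j)-\log H_*|\le C\beta w.\tag{A.7}
$$

**Accuracy.** The counts $W_0,W_1$ are sums of $h$ independent geometric variables. Their means are $h/\pi^j$ and $h/\pi'$, and their coefficients of variation are at most $h^{-1/2}$. By Chebyshev's inequality and (A.7),

$$
|\log(W_0/W_1)-\log H_*|\le C(h^{-1/2}+\beta w)
$$

with conditional probability at least $1-\alpha/4$. Since $P_{ij}\in\mathcal I$, the definition of $\widehat P_{ij}$ and Lemma 3.2 then yield

$$
|\widehat P_{ij}-P_{ij}|\le\frac{C(h^{-1/2}+\beta w)}{\tau\sqrt h}\le C\Bigl(\frac1{\tau h}+w\Bigr)\le Cw .
$$

**Queries.** The initial reading and the pilot cost $(J+2)w^{-2}+h$ queries. On $\mathcal E_0$, Proposition 3.1 and Wald's identity bound the expected screening cost of Steps 1 and 2 by $Chw^{-2}$. The expected cost of one candidate in Step 3 has three parts.

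- Levels $0,\dots,r_0$ cost at most $C\pi^jw^{-7/4}$, by Proposition 3.1.
- Reading $Z_l$ costs at most $Ch\pi^j\Delta_{r_0}/w\le C\pi^jw^{-17/12}$.
- The remaining levels cost at most $\sum_{r=r_0}^{R-1}4^{r+1}\int\pi_r^jg$. For these $r$, (A.5) and (A.6) give $g(v)\le CH_*e^{\rho(v,\xi_j)/\Delta_r}$. By Proposition 3.1 and (A.4), the sum is at most $CH_*\pi^jw^{-2}$.

We have $H_*\ge w^{1/4}$ by Lemma 3.2 and (A.5), and $\pi'\asymp H_*\pi^j$ by (A.7). The three parts thus total at most $C\pi'w^{-2}$. By Wald's identity, Step 3 also has expected cost at most $Chw^{-2}\le Cw^{-3}/\tau$.

**Vertices.** The expected number of candidates, counted only on $\mathcal E_1$, is at most

$$
\mathbb E\Bigl[\mathbf 1_{\mathcal E_1}\Bigl(\frac h{\pi^i}+\frac h{\pi^j}+\frac h{\pi'}\Bigr)\Bigr]\le Cw^{-2}e^{5\tau^2}\le Cn(nw^2)^{-3/4}.
$$

The actual graph contains at least $n/2$ candidates. For large $C_1$, Markov's inequality shows that $\mathcal E_1$ occurs together with exhaustion of either resource with probability at most $\alpha/4$. The failure probabilities sum to at most $\alpha$. ∎

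## Appendix B. Proof of the information bound

By conditioning on its randomness, we may take the strategy to be deterministic. Let $\mathcal F_t$ be generated by the first $t$ responses, so that probe $t+1$ is $\mathcal F_t$-measurable. Write $\mathbb P_\theta$ for the joint law of the signs and responses. Assume $w\le1/2$.

Suppose the next response $X$ has mean $w\chi$ given the signs, where $\chi\in\{-1,1\}$ is a function of the signs. Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the current posterior. By Bayes' formula, observing $X$ changes the posterior mean of any function $G$ of the signs by

$$
\frac{wX\operatorname{Cov}(G,\chi)}{1+wX\langle\chi\rangle}.\tag{B.1}
$$

This is at most $2w|\operatorname{Cov}(G,\chi)|$ in absolute value.

### B.1 How many signs can be learned

**Lemma B.1.** Let $m(0),\dots,m(q)$ be a vector martingale with coordinates in $[-1,1]$ and $\|m(0)\|_2^2\le1$. Suppose each step changes at most one coordinate, by at most $2w$. Then

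$$
\mathbb P(\|m(q)\|_2^2>12K+y)\le e^{-y}\quad(y\ge0),\qquad \mathbb E\|m(q)\|_2^4\le CK^2 .
$$

*Proof.* An increment $\delta$ changes the squared norm by $2m\cdot\delta+\|\delta\|_2^2$. The first term is conditionally centered and bounded by $4w$. The second is at most $4w^2$. Hoeffding's lemma gives $\mathbb E\exp\|m(q)\|_2^2\le\exp(1+12w^2q)\le e^{12K}$, and both claims follow. ∎

### B.2 Leaving out the vertex probes at one vertex

Fix $k\in U$ with a uniform sign. The case $k\in V$ is symmetric. Let $\widetilde{\mathbb P}$ be the model with $\theta=1$ in which pair probes involving $k$ use a new independent uniform sign $\sigma$ in place of $s_k$. Vertex probes at $k$ still use $s_k$. Conditioning on $\sigma=s_k$ recovers $\mathbb P_1$, so

$$
\mathbb P_1\le2\widetilde{\mathbb P}\quad\text{on }\mathcal F_q.\tag{B.2}
$$

Define three functions of the transcript:

$$
x_t=\mathbb E_1(s_k\mid\mathcal F_t),\qquad y_t=\mathbb E_0(s_k\mid\mathcal F_t),\qquad \zeta_t=\widetilde{\mathbb E}(\sigma\mid\mathcal F_t).
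$$

Under $\widetilde{\mathbb P}$, the sign $s_k$ enters only through its vertex probes. The likelihood of $(s_k,\sigma)$ is therefore proportional to $(1+y_ts_k)(1+\zeta_t\sigma)$. Setting $\sigma=s_k$ gives $x_t=(y_t+\zeta_t)/(1+y_t\zeta_t)$, or equivalently

$$
x_t-y_t=\frac{\zeta_t(1-x_t^2)}{1-x_t\zeta_t}.\tag{B.3}
$$

**Lemma B.2.** Under the conditions of Proposition 4.1, $\zeta_k^*:=\max_{t\le q}|\zeta_t|$ satisfies

$$
\{\mathbb E_1(\zeta_k^*)^p\}^{1/p}\le C_2w\sqrt{pK}\qquad(2\le p\le w^{-1/4})
$$

for an absolute constant $C_2$.

*Proof.* Work under $\widetilde{\mathbb P}$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and all signs $s_{k'}$, $k'\in U$. Put $M_t=\widetilde{\mathbb E}(\sigma\mid\mathcal H_t)$, so that $M_0=0$.

Let $V_t$ consist of those $l$ for which $(k,l)$ has been probed by time $t$, and let $Y_l$ be the response. Given $\mathcal H_t$, the posterior of $\sigma$ and $(s_l)_{l\in V}$ is proportional to

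$$
\prod_{l\in V}\mu_{l,t}(s_l)\prod_{l\in V_t}(1+wY_l\sigma s_l).\tag{B.4}
$$

Here the probability distribution $\mu_{l,t}$ combines the prior of $s_l$ with all other probes involving $l$. Each $l$ appears at most once in the second product because pair probes cannot be repeated. Hence the mean of $s_l$ given $\sigma$ is within $2w$ of the mean of $\mu_{l,t}$. It follows that $|\operatorname{Cov}(\sigma,s_l)|\le2w$ at all times.

Let $m_l(t)$ be the martingale $\widetilde{\mathbb E}(s_l\mid\mathcal H_t)$, stopped just before $(k,l)$ is probed. This is a stopping time because probes are chosen predictably. Until then, (B.4) shows that $s_l$ is independent of the other unknown signs. Thus only probes involving $l$ can change $m_l$, and by (B.1) the vector $m$ satisfies the conditions of Lemma B.1.

We now bound the increments of $M$ using (B.1).

- A vertex probe in $U$ does not change $M$.
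- A probe involving $l\in V$, other than $(k,l)$, has $\chi=\pm s_l$ with a known sign. It changes $M$ by at most $4w^2$.
- Just before $(k,l)$ is probed, independence gives $\operatorname{Cov}(\sigma,\sigma s_l)=(1-M_t^2)m_l(t)$. This probe changes $M$ by at most $2w|m_l(t)|=2w|m_l(q)|$.

So $|M_t-M_{t-1}|\le a_t$ for predictable $a_t$ with $\sum_ta_t^2\le16w^4q+4w^2\|m(q)\|_2^2$. By Lemma B.1, this sum is at most $v:=68w^2K$, except with probability $e^{-K}$.

By Hoeffding's lemma, $\exp(\gamma M_t-\frac12\gamma^2\sum_{u\le t}a_u^2)$ is a supermartingale for every real $\gamma$. Therefore

$$
\widetilde{\mathbb P}\Bigl(|M_q|\ge y,\ \sum_ta_t^2\le v\Bigr)\le2e^{-y^2/(2v)} .
$$

Since $|M_q|\le1$, integration gives $(\widetilde{\mathbb E}|M_q|^p)^{1/p}\le C\sqrt{pv}+e^{-K/p}$. For small $w$, we have $e^{-K/p}\le\exp(-w^{-1/4})\le w$. Finally, $\zeta_t=\widetilde{\mathbb E}(M_q\mid\mathcal F_t)$, so Doob's maximal inequality and (B.2) complete the proof. ∎

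### B.3 Proof of Proposition 4.1

The divergence between laws on $\{-1,1\}$ with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. We apply this bound to each term of the chain rule for $\mathrm{KL}$.

**Pair probes.** A probe at $(k,l)$ at time $t+1$ contributes at most $w^2\{\mathbb E_1(s_ks_l\mid\mathcal F_t)\}^2$. This process is a submartingale, and each pair is probed at most once. By optional stopping, the total expected contribution is at most

$$
w^2\sum_{k\in U,\,l\in V}\mathbb E_1\bigl[\{\mathbb E_1(s_ks_l\mid\mathcal F_q)\}^2\bigr]=w^2\,\mathbb E_1(O_UO_V).
$$

Here $O_S=\sum_{k\in S}s_k's_k''$, where $s',s''$ are independent draws from the posterior given $\mathcal F_q$.

Let $s_V=(s_l)_{l\in V}$. Given $\mathcal F_t$ and $s_V$, the signs in $U$ are independent. Their posterior means $m_k(t)$ satisfy the conditions of Lemma B.1. By Jensen's inequality,

$$
\mathbb E_1O_U^2=\sum_{k,k'\in U}\mathbb E_1\bigl[\{\mathbb E_1(s_ks_{k'}\mid\mathcal F_q)\}^2\bigr]\le\sum_{k,k'\in U}\mathbb E_1\bigl[\{\mathbb E_1(s_ks_{k'}\mid\mathcal F_q,s_V)\}^2\bigr]\le N+\mathbb E_1\|m(q)\|_2^4 .
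$$

This is at most $N+CK^2$, and the same holds for $V$. By Cauchy–Schwarz, pair probes contribute at most $w^2(N+CK^2)$.

**Vertex probes.** Probes at the two deterministic signs contribute nothing. For any other $k$, a vertex probe at time $t+1$ contributes at most $2w^2(x_t-y_t)^2$. If $\zeta_k^*\le1/2$, then (B.3) gives $|x_t-y_t|\le2\zeta_k^*(1-x_t^2)$. Hence, for any $\vartheta>0$,

$$
(x_t-y_t)^2\le4\vartheta^2+4(1-x_t^2)^2(\zeta_k^*)^2\mathbf 1\{\zeta_k^*>\vartheta\}+4\cdot\mathbf 1\{\zeta_k^*>\tfrac12\}.\tag{B.5}
$$

Let $\Gamma_k$ be the sum of $w^2(1-x_t^2)^2$ over those $t$ for which probe $t+1$ is a vertex probe at $k$. Let $v_t=\operatorname{Var}_1(x_{t+1}\mid\mathcal F_t)$. At these times, (B.1) gives $v_t=w^2(1-x_t^2)^2/(1-w^2x_t^2)$, so $\Gamma_k\le\sum_tv_t$. Since $x_t$ is a $\mathbb P_1$-martingale in $[-1,1]$, we have $\mathbb E_1(\sum_{u\ge t}v_u\mid\mathcal F_t)\le1$. Consequently,

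$$
\mathbb E_1\Gamma_k^2\le2\,\mathbb E_1\sum_tv_t\sum_{u\ge t}v_u\le2 .
$$

Sum (B.5) over all vertex probes, and use $w^2q\le K$ and Cauchy–Schwarz. Their total expected contribution is at most

$$
8K\vartheta^2+8\sqrt2\sum_k\bigl[\mathbb E_1(\zeta_k^*)^4\mathbf 1\{\zeta_k^*>\vartheta\}\bigr]^{1/2}+8K\sum_k\mathbb P_1(\zeta_k^*>\tfrac12).\tag{B.6}
$$

Take $p=4\log(e+N/K)$, which lies in $[4,w^{-1/4}]$ for small $w$, and take $\vartheta=eC_2w\sqrt{pK}$. By Lemma B.2,

$$
\mathbb E_1(\zeta_k^*)^4\mathbf 1\{\zeta_k^*>\vartheta\}\le\vartheta^{4-p}\,\mathbb E_1(\zeta_k^*)^p\le\vartheta^4e^{-p}.
$$

Since $Ne^{-p/2}\le K$, the first two terms of (B.6) total at most $CK\vartheta^2\le Cw^2K^2p$. By Lemma B.2 with exponent $8$, the last term is at most $CKN(w^2K)^4$. This is at most $Cw^2K^2$, because $N\le w^{-2}$ and $w^2K\le w$. Adding the contribution of the pair probes proves the proposition. ∎

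## Appendix C. Proofs of the query bounds

### C.1 A family of graphons

Let $1/w$ be an integer. Divide $[0,1]$ into cells of length $w$, and let $\iota(u)$ be the cell containing $u$. Write

$$
\xi_k=\bar\xi_k+s_kw/4,
$$

where $s_k=-1$ in the left half of a cell and $s_k=1$ in the right half. The sign $s_k$ is uniform and independent of $\bar\xi_k$, and $\bar\xi_k$ determines the cell.

Let $\psi$ be the triangle wave that vanishes at multiples of $w/2$, equals $-1$ at the centers of left halves, and equals $1$ at the centers of right halves. Its slopes are $\pm4/w$. We have $\psi(\xi_k)=s_k|\psi(\xi_k)|$, where $|\psi(\xi_k)|$ is a function of $\bar\xi_k$ and is uniform on $[0,1]$.

For a symmetric binary matrix $\Theta$ with zero diagonal, indexed by the cells, define

$$
f_\Theta(u,v)=0.2+0.3(u+v)+\frac w{400}\,\Theta_{\iota(u)\iota(v)}\,\psi(u)\psi(v).
$$

This function is continuous, and its slope in each argument lies in $[0.29,0.31]$. Its values therefore lie between $f_\Theta(0,0)=0.2$ and $f_\Theta(1,1)=0.8$. The integral defining $D_2(u,u')$ has absolute value at least $0.058|u-u'|$ for every $v$. Thus $f_\Theta\in\mathcal G$, and $f_\Theta$ satisfies all the assumptions of AK with one block and absolute constants.

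### C.2 Reduction to probes

Take $w=1/\lfloor10^{-5}/\varepsilon\rfloor$. For small $\varepsilon$, we have $10^5\varepsilon\le w\le2\cdot10^5\varepsilon$ and $w\le0.01$. Choose the entries of $\Theta$ above the diagonal as independent fair bits. We may assume that the procedure never repeats a query.

Let $U$ and $V$ be the sets of vertices in the cells of $\xi_i$ and $\xi_j$, and put $\theta=\Theta_{\iota(\xi_i)\iota(\xi_j)}$. Condition on the following *side information*:

- the procedure's internal randomness;
- all $\bar\xi_k$, the signs $s_i,s_j$, and the signs of all vertices outside $U\cup V$;
- all entries of $\Theta$ other than $\theta$ and its symmetric copy.

Suppose the two target cells differ. Then $\theta$ is a fair bit, and the signs in $U\cup V$ are distributed as in Section 4.1. Every edge probability has the form

$$
P_{kl}=p+\gamma_1s_k+\gamma_2s_l+\gamma_3\theta s_ks_l
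$$

with known coefficients satisfying $p\in[0.2,0.8]$ and $|\gamma_1|+|\gamma_2|+|\gamma_3|\le0.2w$. Here $\gamma_1=0$ unless $k\in U\cup V$, and likewise for $\gamma_2$ and $l$. Also, $\gamma_3=0$ unless the pair joins $U$ to $V$.

To answer the query $A_{kl}$, make those of the vertex probes at $k,l$ and the pair probe whose coefficients are nonzero. Call the responses $X_1,X_2,X_3$. Return a Bernoulli variable with parameter

$$
p+(\gamma_1X_1+\gamma_2X_2+\gamma_3X_3)/w\in[0,1].
$$

Given the signs, $\theta$ and the past, the answer has mean $P_{kl}$. Hence $Q$ queries can be simulated exactly by $3Q$ probes, padding with vertex probes at $i$ if necessary.

**Lemma C.1.** Suppose the probability that the target cells differ and the simulation has $\mathrm{KL}>2/9$ is at most $0.01$. Then the procedure violates (2.1) for some $f_\Theta$.

*Proof.* With probability at least $0.81-0.01-0.01=0.79$, we have $|\psi(\xi_i)|\ge0.1$ and $|\psi(\xi_j)|\ge0.1$, the cells differ, and $\mathrm{KL}\le2/9$. For such side information, the two possible values of $P_{ij}$ are known and differ by at least $w/40000>2\varepsilon$. An estimate with error at most $\varepsilon$ therefore identifies $\theta$.

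By Pinsker's inequality, the total variation distance between the two transcript laws is at most $1/3$. Every test of the fair bit $\theta$ thus errs with probability at least $1/3$. The noncoverage probability, averaged over $\Theta$, is at least $0.79/3>1/4$. ∎

### C.3 Proof of Theorem 4.2

**Upper bound.** Apply Theorem 3.3 with a dyadic $w\in(\varepsilon/(2C_1),\varepsilon/C_1]$. When $n\varepsilon^2$ and $1/\varepsilon$ are large, its condition holds and $\tau^2\asymp\Lambda(n,\varepsilon)$.

**Lower bound.** Take $w$ as in Section C.2, and write $\Lambda=\Lambda(n,w)\asymp\Lambda(n,\varepsilon)$. Let $Q=\lfloor\eta w^{-3}\Lambda^{-1/2}\rfloor$, where $\eta$ is a small absolute constant.

A $Q$-query procedure touches at most $2Q$ non-target vertices. By exchangeability, renaming them in order of first use does not change the joint law of the answers and $P_{ij}$. We may therefore replace $n$ by $n'=\min\{n,2Q+2\}$. By Markov's inequality,

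$$
|U\cup V|\le N:=2+200n'w
$$

except with probability $0.01$.

Put $q=3Q$. For small fixed $\eta$ and all sufficiently small $w$,

$$
\frac{2\eta}{w\sqrt\Lambda}\le K\le\frac{4\eta}{w\sqrt\Lambda},\qquad N\le C\eta w^{-2},\qquad n'w^2\le\min\{nw^2,1/w\}\le e^\Lambda .
$$

Since $1\le\Lambda\le\log(e+1/w)$, the conditions of Proposition 4.1 hold. Moreover, $N/K\le2+100\eta^{-1}\sqrt\Lambda\,e^\Lambda$, so $\log(e+N/K)\le C\Lambda\log(1/\eta)$. Thus

$$
\mathrm{KL}\le C\{\eta+\eta^2\log(1/\eta)\}\le2/9
$$

for small $\eta$. Lemma C.1 shows that $Q_{\rm ad}(n,\varepsilon)>Q$.

**Small networks.** Use $f_0$ and the same $w$, and reveal $\bar\xi_i$ and all other positions. The two values of $s_i$ give values of $P_{ij}$ that differ by $0.15w>2\varepsilon$. They change only the $n-1$ edge probabilities at $i$, each by $0.15w$. The divergence between the two laws of the entire graph is at most $n(0.15w)^2/0.16\le nw^2$. If $n\le c\varepsilon^{-2}$, this is at most $2/9$, and every estimator fails with probability at least $1/3$. ∎

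### C.4 Proof of Theorem 4.4

For the upper bound, read all entries among $\lceil C\varepsilon^{-2}\rceil$ vertices including the targets. Then run the adaptive procedure on this subgraph.

For the lower bound, apply Section C.2 to a fixed set of $Q$ pairs, and suppose the target cells differ. Let $E$ be the number of queried pairs joining $U\setminus\{i\}$ to $V\setminus\{j\}$. Let $D$ be the number of vertex probes at non-target vertices. Since the design is independent of the positions, the conditional expectations of $E$ and $D$ given $\xi_i,\xi_j$ are at most $2w^2Q$ and $4wQ$.

Reveal all vertex-probe responses and the signs of the endpoints of these $E$ pairs. This information has the same law for both values of $\theta$. At most $3E+1$ pair probes now have both signs known. Every other pair probe joins a target to a vertex $l$ that occurs in no other pair probe. The pair responses are therefore conditionally independent.

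Let $m_l$ be the posterior mean of such a sign $s_l$. By (B.1) and orthogonality of martingale increments, $\mathbb E\sum_lm_l^2\le4w^2D$, given the side information. Hence

$$
\mathrm{KL}\le w^2(3E+1)+w^2\,\mathbb E\sum_lm_l^2\le w^2(3E+1)+4w^4D .
$$

The average of this bound over the side information is at most $w^2+Cw^4Q$. If $Q\le cw^{-4}$ and $w$ is small, Markov's inequality verifies the condition of Lemma C.1. ∎

### C.5 Proof of Proposition 4.5

Take $w=1/\lfloor1/(40\varepsilon)\rfloor$, so that $40\varepsilon\le w\le\min\{80\varepsilon,1/2\}$. Decompose the positions as in Section C.1, and reveal $\xi_i$ and all $\bar\xi_k$. Under $f_0$, each query can be simulated by two vertex probes, as in Section C.2. By (B.1), the final posterior means $m_k$ of the signs satisfy $\mathbb E\sum_{k\ne i}m_k^2\le8w^2Q$.

Let $\hat s_k$ be a sign for which $\bar\xi_k+\hat s_kw/4$ is closest to $\xi_i$. The two possible positions are $w/2$ apart, so $\hat s_k=s_k$ whenever $|\xi_k-\xi_i|<w/4$. When the mean distance over $\mathcal N$ is at most $\varepsilon$, this holds for at least $0.9h$ members of $\mathcal N$. The expected number of correct signs in $\mathcal N$ is thus at least $0.675h$.

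Both $\mathcal N$ and the $\hat s_k$ are determined by the available information. Therefore

$$
0.35h\le\mathbb E\sum_{k\in\mathcal N}\hat s_ks_k=\mathbb E\sum_{k\in\mathcal N}\hat s_km_k\le\sqrt{8hw^2Q},
$$

which gives $Q\ge ch\varepsilon^{-2}$. ∎

## References

Aalipur, B. and Kilby, R. (2026). Leave-one-out neighborhood smoothing for graphons: Berry–Esseen bounds and edge-wise confidence intervals. arXiv:2602.02319.

Basu, S., Mukherjee, M., Oettershagen, L. and Thejaswi, S. (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.

Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Annals of Statistics* 43.

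Giraud, C., Issartel, Y., Lehéricy, L. and Lerasle, M. (2019). Pair-matching: link prediction with adaptive queries. arXiv:1905.07342.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

He, S. (2026). Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.

Lander, E. S. and Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics* 121.

Sadhukhan, T., Paul, M. and Dwivedi, R. (2024). Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.

Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

Yun, S.-Y. and Proutière, A. (2014). Community detection via random and adaptive sampling. arXiv:1402.3072.

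Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.

Zhou, H., Weaver, M. A., Qin, J., Longnecker, M. P. and Wang, M. C. (2002). A semiparametric empirical likelihood method for data from an outcome-dependent sampling scheme with a continuous outcome. *Biometrics* 58.
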